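\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Two}{\mathsf{Two}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\med}{\mathrm{med}}
\newcommand{\design}{\textsc{Design}}
\newcommand{\update}{\textsc{PosteriorUpdate}}

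\title{The Price of Unknown Reward Features in Adversarial MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hybrid MDPs, in which the transition is fixed and unknown, an adversary changes the reward, and the feedback is bandit. The model-free guarantees of \citet{lwz25b} require a known reward feature map, a value class for every policy, and bilinear or coverable transitions. They leave open how to handle, in general, an unknown feature map from a class $\Psi$ at a cost logarithmic in $|\Psi|$.

We solve this problem under a condition that is also necessary. Suppose the rewards are linear in an unknown $d$-dimensional map from $\Psi$, and some algorithm finds an $\epsilon$-optimal policy in $n$ episodes whenever the reward is held fixed. Using that algorithm as a black box, we obtain regret
\[
O(\epsilon T)+\otil\big(n\,(d+\log|\Psi|)\,Hd^3\epsilon^{-6}\big)
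\]
with high probability against an adaptive adversary. Nothing else is assumed about the transition, the value functions or the policies.

We also show that the product $n\log|\Psi|$ is essentially unavoidable. For each fixed $d$, there are bandit problems in which the regret stays linear for $n(\log|\Psi|)^{1-4/d}$ rounds, up to logarithmic factors. Without a bound on $|\Psi|$, changing rewards can be exponentially harder than fixed rewards, even if the changes are announced in advance.
\end{abstract}

\section{Introduction}

The decision-estimation coefficient (DEC) bounds the regret of interactive learning by a decision cost plus an estimation cost \citep{foster21,foster23a}. Its adversarial versions \citep{foster22,xu23} let the whole model change in every round, which makes most MDP classes unlearnable. The \emph{hybrid} setting, where only the reward changes, is more tractable. Square-root regret is known for tabular MDPs \citep{jin20}, and recent work has sharpened the rates for linear MDPs \citep{lwzhou26,kulkarni26,levy26}.

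For general classes, \citet{lwz25a} showed that adversarial rewards from a convex class have the same DEC as fixed rewards; see also \citet{chen25}. Their regret bound pays for the size of the transition class. In the stochastic setting this cost can often be avoided \citep{du21,jin21,xie23,foster23b}, so one would like to avoid it here as well. \citet{lwz25b} introduced Dig-DEC for this purpose and obtained model-free bounds under bandit feedback. These bounds cover two transition structures, and they assume that the learner knows the features in which the reward is linear. Model-free learning with unknown reward features has been achieved in low-rank MDPs, where reward-free exploration of the transition reveals the features \citep{lmwz24}.

Unknown features change the nature of the problem. With known features, a policy is summarized by a vector in $\R^d$, and one can draw on feature matching and on reductions for online linear optimization \citep{abbeel04,kakade09,miryoosefi19}. With unknown features, the learner faces an arbitrary structured bandit problem just to find out what the reward depends on.

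A small example shows the difficulty. Let the feature map encode a secret in $\{0,1\}^k$. There are $k$ low-paying arms that reveal its bits, and $2^k$ further arms of which only the secret one pays. This problem is easy. However, treating each candidate map separately costs $2^k$, and reward-free exploration learns nothing. Passing to the convex hull of all rewards also costs $2^k$, because the hints of a secret and of its complement cancel. A general method therefore has to borrow its exploration strategy from the fixed-reward algorithm, even though that algorithm has no guarantee once the reward moves.

We give such a method and determine its cost.
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item \textbf{A reduction for unknown features.} Any $n$-episode algorithm for fixed rewards yields a no-regret algorithm for adaptively chosen rewards (Theorem~\ref{thm:main}). Up to logarithmic factors, the cost is linear in $n$ and linear in $\log|\Psi|$. Fixed-reward learnability is thus necessary and sufficient for learnability in the hybrid setting. The result also covers aggregate feedback and linear partial monitoring.
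\item \textbf{Model-free applications.} We obtain $T^{8/9}$ regret with unknown reward features for bilinear classes, bounded Bellman-eluder dimension and Bellman-complete coverable MDPs, using only their stochastic definitions (Corollary~\ref{cor:apps}).
\item \textbf{A nearly matching lower bound.} The adversary can multiply the sample complexity by $(\log|\Psi|)^{1-4/d}$ (Theorem~\ref{thm:lower}). In our construction a learner facing a fixed reward needs to examine only a tiny part of the feature map, so this cost is created by the changes in the reward.
\end{itemize}
Appendix~\ref{app:table} compares these results with earlier ones. Where a specialized algorithm exists, its exponent of $T$ is better than ours. Our algorithm is model-free in a strong sense: it never consults a model class, and uses only $\Psi$ and the black box. We do not claim computational efficiency.

\section{Preliminary}

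Let $\Pi$ be a set of policies and $\calX$ a space of trajectories with the rewards removed. Both may be infinite, and all maps are assumed measurable. A \emph{transition} $P$ assigns a distribution $P(\cdot|\pi)$ on $\calX$ to each policy. A \emph{reward model} is a tuple $R=(R_0,R_1,\dots,R_H)$ of functions from $\calX$ to $[0,1]$. Here $R_0$ is the payoff and $R_1,\dots,R_H$ are the means of the observed signals. The value of $\pi$ is $V_R(\pi)=\E_{x\sim P(\cdot|\pi)}[R_0(x)]$.

In round $t$ the environment picks a reward model $R^t$, and the learner then draws a policy $\pi_t$. The learner observes $x_t\sim P(\cdot|\pi_t)$ and a vector $y_t\in[-1,2]^H$. Given everything up to and including $x_t$, the mean of $y_{t,h}$ is $R^t_h(x_t)$. The regret is
\[
\Reg=\sup_{\pi^\star\in\Pi}\sum_{t=1}^T\big(V_{R^t}(\pi^\star)-V_{R^t}(\pi_t)\big).
\]
The notation $\otil$ hides factors polylogarithmic in $T,n,d,H,1/\epsilon$ and $\log|\Psi|$.

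\paragraph{Markov decision process}
In an MDP with horizon $H$, a trajectory is $x=(s_1,a_1,\dots,s_H,a_H)$, and a policy chooses each action from the preceding states and actions. Bandit feedback for a reward function $r$ is the case $R_h(x)=r(s_h,a_h)$ and $R_0=\sum_{h\ge1}R_h$. Aggregate feedback is the case of a single signal with mean $R_0$. Our proofs do not use the Markov property or any relation between the payoff and the signals.

\subsection{$\Phi$-Restricted Learning}

In the framework of \citet{lwz25a,lwz25b}, the learner keeps a distribution $\rho$ on a finite set $\Phi$ of \emph{infosets}. Each infoset is a partial hypothesis about the model $M$ and the comparator $\pi^\star$. Dig-DEC is the largest value over $\rho$ of the game
\begin{equation}\label{eq:dig}
\min_{p}\max_{\nu}\ \E_{\pi\sim p,\ (M,\pi^\star)\sim\nu}\Big[V_M(\pi^\star)-V_M(\pi)-\tfrac1\eta\E_{o}\,\KL\big(\nu_{\bm\phi}(\cdot|\pi,o),\rho\big)-\tfrac1\eta\E_{\phi\sim\rho}\overline D^{\pi}(\phi\|M)\Big].
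\end{equation}
Here $\nu_{\bm\phi}(\cdot|\pi,o)$ is the posterior over infosets after observing $o\sim M(\cdot|\pi)$, and $\overline D$ is a Bellman error. A small value means that regret is always paid for, either by information or by evidence against the infosets that $\rho$ favors.

\subsection{Results and Open Questions in \citet{lwz25b}}

The hybrid results of \citet{lwz25b} rest on their Assumptions~2--4. The first two require a small class whose members give $Q^\pi(s,a;R)$ for all states, actions and rewards. The third requires a known reward feature map. Their Section~3.2 observes that unknown features make $\log|\Phi|$ polynomial in the number of candidate maps. It asks for a logarithmic dependence, by a method that does not rely on a reward-free phase. Their conclusion also asks to relax the assumption on value functions. We address both questions.

\section{Settings and Assumptions}

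\begin{assumption}[Linear reward with unknown feature]\label{as:linear}
The learner knows a finite class $\Psi$. Each $\psi\in\Psi$ consists of maps $\psi_0,\dots,\psi_H:\calX\to\R^d$ and a nonempty compact convex set $\Theta_\psi\subset\R^d$, such that $R^{\psi,\theta}_h(x):=\inner{\psi_h(x),\theta}\in[0,1]$ for all $h$, $x$ and $\theta\in\Theta_\psi$. There is an unknown $\psi^\star\in\Psi$ such that, in every round, $R^t=R^{\psi^\star,\theta_t}$ for some $\theta_t\in\Theta_{\psi^\star}$.
\end{assumption}

The dimension $d$ counts the parameters of all steps together. We may assume that $\|\psi_h(x)\|\le1$ and $\|\theta\|\le\sqrt d$. To arrange this, restrict to the span of $\Theta_\psi$ and use John's theorem to place the convex hull of $\pm\Theta_\psi$ between the balls of radius $1$ and $\sqrt d$.

An \emph{environment class} $\calE$ is any set of pairs $(P,\psi)$. The features may be tied to the transition, as in a low-rank MDP, or unrelated to it.

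\subsection{The Stochastic Setting}

For $a\in[0,1]$, let $\Two(a)$ be the distribution on $\{-1,2\}$ with mean $a$. To \emph{run an algorithm on $R$} means to give it trajectories from $P$ together with independent signals $y_h\sim\Two(R_h(x))$. An algorithm that tolerates bounded reward noise tolerates this noise in particular.

\begin{definition}[Stochastic setting]\label{def:sto}
An algorithm $\Alg$ is an \emph{$(n,\epsilon)$-learner} for $(P,\psi)$ if, for every $\theta\in\Theta_\psi$, a run on $R=R^{\psi,\theta}$ lasts $n\ge1$ episodes and outputs a policy $\hat\pi$ with
\[
\E\big[\sup\nolimits_\pi V_R(\pi)-V_R(\hat\pi)\big]\le\epsilon.
\]
Let $n_\calE(\epsilon)$ be the least $n$ for which one algorithm is an $(n,\epsilon)$-learner for every pair in $\calE$.
\end{definition}

\subsection{The Hybrid Setting}

\begin{definition}[Hybrid setting]\label{def:hyb}
The environment fixes $(P,\psi^\star)\in\calE$. In each round it chooses $\theta_t\in\Theta_{\psi^\star}$ and the noise law as functions of the history. Let $T_\calE(\epsilon)$ be the least $T$ for which some algorithm guarantees $\E[\Reg]\le\epsilon T$.
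\end{definition}

The adversary may keep $\theta_t$ constant. Outputting a uniformly random $\pi_t$ then shows that $n_\calE(\epsilon)\le T_\calE(\epsilon)$. Our main result is a converse.

\section{General Framework}\label{sec:framework}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:linear} hold, let $\epsilon\in(0,\frac12]$, and let $\Alg$ be an $(n,\epsilon)$-learner for the true pair $(P,\psi^\star)$. Against any adaptive adversary, with probability at least $1-1/T$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le102\,\epsilon T+O\!\left(n\Big(\log|\Psi|+d\log\frac{3d}{\epsilon}\Big)\frac{Hd^3\log^2(3dHT)}{\epsilon^6}\right).
\]
Consequently, every environment class satisfies
\[
n_\calE(\epsilon)\ \le\ T_\calE(\epsilon)\ \le\ \otil\big(n_\calE(\epsilon/110)\,(d+\log|\Psi|)\,Hd^3\epsilon^{-6}\big).
\]
\end{theorem}

\paragraph{Infosets}
Our infosets are pairs $\phi=(\psi,z)$. The first entry guesses the feature map, and the second guesses the expectation of $\psi_0$ under the comparator. For each $\psi$, the vector $z$ ranges over a maximal $(\epsilon/\sqrt d)$-separated subset of
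\[
\big\{z\in\R^d:\ \|z\|\le1,\ \ \inner{z,\theta}\in[0,1]\text{ for all }\theta\in\Theta_\psi\big\}.
\]
Hence $\log|\Phi|\le\log|\Psi|+d\log(3\sqrt d/\epsilon)$. Write $\mu(\pi)=\E_{x\sim P(\cdot|\pi)}[\psi_0^\star(x)]$. We call an infoset \emph{valid} if it has the form $(\psi^\star,z)$ with $\|z-\mu(\pi)\|\le\epsilon/\sqrt d$ for some policy $\pi$. Every comparator has a valid infoset.

\paragraph{Parameters}
With $\iota=\log(3dHT)$, set
\begin{gather*}
W=250\,dH\iota,\qquad B=\frac{40W}{\epsilon},\qquad J=\Big\lceil\frac{Bd\iota}{\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{4Jn}{\epsilon}\Big\rceil,\\
s=\Big\lceil\frac d{\epsilon^2}\Big\rceil,\qquad \delta=\frac\epsilon s,\qquad \beta=\frac\delta{24}.
\end{gather*}
The theorem is trivial if $T<m$, so we assume $T\ge m$. Then $2Jn$, $1/\epsilon$ and $1/\delta$ are all at most $T$.

\begin{algorithm}[H]
\caption{General Framework}\label{alg:main}
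Let $\rho$ be uniform on $\Phi$.\\
\For{each epoch, until $T$ episodes have been played}{
Call $\design(\rho)$ to obtain policies $(\pi_{j,i})_{j\le J,\,i\le n}$ and $(\hat\pi_j)_{j\le J}$.\\
\For{$m$ rounds}{
With probability $\epsilon$, play a uniformly random $\pi_{j,i}$ and mark the round \emph{exploratory}.\\
Otherwise play a uniformly random $\hat\pi_j$.
}
Replace $\rho$ by the output $\rho'$ of \update, given in \eqref{eq:update}.
}
\end{algorithm}

The subroutine \design{} solves a game analogous to \eqref{eq:dig} without a model class. It rests on the following observation. Since rewards do not affect the transition, the learner can run $\Alg$ in the real MDP while feeding it invented signals. Such a run must nearly optimize every reward in the true class that it fails to distinguish from the invented one. This is the change-of-measure argument behind DEC lower bounds \citep{foster21,foster23a}. We use it constructively, to turn $\Alg$ into a best-response oracle. We then solve the game by playing a no-regret algorithm against this oracle, as in \citet{freund99}.

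\subsection{Divergence Measure and \design}

Fix $\rho$. A \emph{selection} $\bm\theta=(\theta_\phi)$ assigns a parameter $\theta_\phi\in\Theta_\psi$ to each $\phi=(\psi,z)$ in the support of $\rho$. Selections play the role of $\nu$ in \eqref{eq:dig}. We equip them with the inner product $\inner{\bm u,\bm v}_\rho=\E_{\phi\sim\rho}\inner{u_\phi,v_\phi}$. Every selection has norm at most $\sqrt d$, however large $\Phi$ is.

The subroutine runs $\Alg$ a total of $J$ times. If run $j$ sees the trajectories $x_{j,1},\dots,x_{j,n}$, put
\[
D_j(R,R')=\sum_{i=1}^n\sum_{h=1}^H\big(R_h(x_{j,i})-R'_h(x_{j,i})\big)^2,\qquad D=\sum_{j=1}^JD_j.
\]

\begin{definition}[Coherence]
A selection is \emph{$j$-coherent} if there is a set $G$ with $\rho(G)\ge1-\delta$ such that
\[
\sum_{j'<j}D_{j'}\big(R^{\psi,\theta_\phi},R^{\psi',\theta_{\phi'}}\big)\le B\qquad\text{for all }\phi=(\psi,z)\text{ and }\phi'=(\psi',z')\text{ in }G.
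\]
It is \emph{coherent} if it is $(J+1)$-coherent. Let $\calK_j$ be the convex hull of the $j$-coherent selections.
\end{definition}

The sets $\calK_j$ are compact and decreasing, and $\calK_1$ contains every selection.

\begin{algorithm}[H]
\caption{$\design(\rho)$}\label{alg:design}
Let $\bm u_1$ be any selection.\\
\For{$j=1,\dots,J$}{
Choose an average $\bm\theta_j$ of $s$ selections, each $j$-coherent, with $\|\bm\theta_j-\bm u_j\|_\rho\le\epsilon$.\\
For $\phi=(\psi,z)$ write $R^{j,\phi}=R^{\psi,\theta_{j,\phi}}$. Let $c^j_h(x)$ be the lower median of $R^{j,\phi}_h(x)$ under $\phi\sim\rho$.\\
Run a fresh copy of $\Alg$ on $c^j$, discarding the real signals. Record the policies $\pi_{j,i}$ it plays, the trajectories $x_{j,i}$, and its output $\hat\pi_j$.\\
Play $\hat\pi_j$ once and observe $\hat x_j$. For each $\phi=(\psi,z)$ set
\[
g_{j,\phi}=z-\psi_0(\hat x_j),\qquad \ell_j(\phi)=\inner{g_{j,\phi},\theta_{j,\phi}}-2\min\{1,D_j(R^{j,\phi},c^j)\}.
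\]
Let $\bm u_{j+1}$ be the projection of $\bm u_j+\sqrt{d/J}\,\bm g_j$ onto $\calK_{j+1}$.
}
Return the policies, $\bar g_\phi=\frac1J\sum_jg_{j,\phi}$ and $\bar\ell(\phi)=\frac1J\sum_j\ell_j(\phi)$.
\end{algorithm}

If $\calK_j$ is empty, we let $\bm u_j=\bm\theta_j$ be an arbitrary selection. Otherwise $\bm\theta_j$ exists by Maurey's argument \citep{pisier81}. Indeed, write $\bm u_j$ as the mean of a random $j$-coherent selection. The average of $s$ independent copies is at expected squared distance at most $d/s\le\epsilon^2$ from $\bm u_j$.

The statistic $\bar\ell$ replaces the Bellman error $\overline D$. It charges an infoset for promising more payoff than $\Alg$ delivers, unless the run could tell that infoset's reward from $c^j$. Valid infosets are charged very little.

\begin{lemma}\label{lem:sound}
If $\phi$ is valid and $\rho(\phi)>0$, then the conditional expectation of $\ell_j(\phi)$ at the start of run $j$ is at most $3\epsilon$.
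\end{lemma}

On average over $\rho$, however, the charge pays for the regret under every coherent selection.

\begin{lemma}\label{lem:design}
On every sample path, every coherent selection $\bm\theta$ satisfies
\[
\E_{\phi\sim\rho}\big[\inner{\bar g_\phi,\theta_\phi}-\bar\ell(\phi)\big]\le86\,\epsilon.
\]
\end{lemma}

Lemma~\ref{lem:design} is our counterpart of a bound on \eqref{eq:dig}, with coherence in place of a small KL term. It holds for all coherent selections at once, so it applies to whatever the adversary does next. The sparse averages and the median limit the influence of outlying infosets. As a result, the number $J$ of runs does not grow polynomially with $n$.

\subsection{\update}

After the $m$ rounds of play, compute the squared loss on the real signals,
\[
\Lambda(\psi,\theta)=\sum_{t\text{ exploratory}}\ \sum_{h=1}^H\big(R_h^{\psi,\theta}(x_t)-y_{t,h}\big)^2,
\]
where $t$ ranges over the current epoch. For $\phi=(\psi,z)$ let $\Lambda_\phi=\min_{\theta\in\Theta_\psi}\Lambda(\psi,\theta)$. Let $\Lambda^{\med}$ be a median of $\Lambda_\phi$ under $\rho$. Define
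\[
C_\phi=\big\{\theta\in\Theta_\psi:\Lambda(\psi,\theta)\le\Lambda^{\med}+W\big\},\qquad
b(\phi)=\min\Big\{8,\ \frac\epsilon W\big[\Lambda^{\med}-\Lambda_\phi\big]_+\Big\}.
\]
Let $\theta^+_\phi$ maximize $\inner{\bar g_\phi,\theta}$ over $C_\phi$. If $C_\phi$ is empty, let $\theta^+_\phi$ be any point of $\Theta_\psi$. The update is
\begin{equation}\label{eq:update}
\rho'(\phi)\propto\rho(\phi)\,\mathbf 1\{C_\phi\neq\emptyset\}\,e^{\beta(a(\phi)+b(\phi))},\qquad a(\phi)=\inner{\bar g_\phi,\theta^+_\phi}-\bar\ell(\phi).
\end{equation}
At least half of the mass survives, so $\rho'$ is well defined.

We compare each loss with the median loss because a comparison with the minimum would require a union bound over $\Psi$, and hence a second factor $\log|\Psi|$. The bonus $b$ handles the epochs in which the median feature map fits poorly.

Let $\bar\theta\in\Theta_{\psi^\star}$ be the average of $\theta_t$ over the $m$ rounds of play. Call $\phi=(\psi,z)$ \emph{regular} if
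\begin{equation}\label{eq:regular}
\Lambda(\psi,\theta)-\Lambda(\psi^\star,\bar\theta)\ \ge\ D\big(R^{\psi,\theta},R^{\psi^\star,\bar\theta}\big)-W\qquad\text{for all }\theta\in\Theta_\psi.
\end{equation}
Call the epoch \emph{good} if the irregular infosets have $\rho$-mass at most $\delta/2$.

\begin{lemma}\label{lem:good}
Conditionally on the past, each epoch is good with probability at least $1-2T^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:update}
In a good epoch, every $\phi^\star=(\psi^\star,z)$ in the support of $\rho$ satisfies
\[
\inner{\bar g_{\phi^\star},\bar\theta}\ \le\ \frac1\beta\log\frac{\rho'(\phi^\star)}{\rho(\phi^\star)}+\bar\ell(\phi^\star)+93\,\epsilon.
\]
\end{lemma}

For the comparator's infoset, the left side is the average regret of the epoch up to $O(\epsilon)$. Lemma~\ref{lem:sound} controls $\bar\ell(\phi^\star)$, and the logarithms telescope over epochs. This gives Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:main}.

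\section{Applications}\label{sec:apps}

Optimizing $\epsilon$ in Theorem~\ref{thm:main} converts any polynomial guarantee for fixed rewards into a regret bound:
\begin{equation}\label{eq:rate}
n_\calE(\epsilon)=\otil(C\epsilon^{-\alpha})\quad\Longrightarrow\quad
\Reg=\otil\Big(\big(CHd^3(d+\log|\Psi|)\big)^{\frac1{\alpha+7}}\;T^{\frac{\alpha+6}{\alpha+7}}\Big).
\end{equation}
In particular, a polynomial guarantee obtained from the stochastic Dig-DEC transfers to the hybrid setting without further analysis.

We use the following published results for MDPs whose total reward lies in $[0,1]$. Let $\calF$ be a finite class that contains $Q^\star$. An $\epsilon$-optimal policy can be found with probability $1-\epsilon$ in $\otil(\mathrm{poly}(H,d_0,\log|\calF|)\,\epsilon^{-2})$ episodes under each of these conditions:
\begin{enumerate}[label=(\alph*),nosep]
\item the MDP and $\calF$ form a bilinear class of rank $d_0$ with bounded discrepancy \citep{du21};
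\item the Bellman-eluder dimension is at most $d_0$ \citep{jin21};
\item $\calF$ is Bellman complete and the coverability is at most $d_0$ \citep{xie23}.
\end{enumerate}
In the off-policy ($V$-type) versions of (a) and (b), the polynomial also involves the number of actions.

\begin{corollary}\label{cor:apps}
Let Assumption~\ref{as:linear} hold with bandit feedback. Fix one of the conditions (a)--(c) and a known class $\calF$. Suppose that, for every $\theta$ in some $\frac1{HT}$-net of $\Theta_{\psi^\star}$, the MDP $(P,R^{\psi^\star,\theta})$ has $Q^\star\in\calF$ and satisfies that condition. Then, with probability at least $1-1/T$,
\[
\Reg=\otil\Big(\mathrm{poly}(H,d,d_0,\log|\calF|)\,(1+\log|\Psi|)^{1/9}\,T^{8/9}\Big),
\]
with an additional polynomial factor in the number of actions in the off-policy cases.
\end{corollary}

Only optimal value functions have to be represented, and the bilinear factorization may differ from one reward to another. The class $\Psi$ may consist of decoders from observations to latent states, or of discretized networks whose last layer the adversary controls. It may also consist of all choices of $d$ relevant coordinates among $N$, in which case $\log|\Psi|\le d\log N$.

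\section{Comparison with the Stochastic Complexity}\label{sec:lower}

A fixed-reward algorithm already copes with not knowing $\psi^\star$. One might therefore expect the extra factor $\log|\Psi|$ in Theorem~\ref{thm:main} to be removable. The next theorem shows that it is not.

\begin{theorem}\label{thm:lower}
For all integers $k\ge1$, $q\ge2$ and $\tau\ge1$, there is a bandit class $\calE$ with $H=1$, a known transition and $d=k+1$, for which the following holds. For some $K=O(k\log(kq)+\log\tau)$,
\[
\log|\Pi|=O(K),\qquad \log|\Psi|=O\big((9kq)^{k+1}kK^2\big),\qquad n_\calE(\epsilon)=O\big(\tau k^3q^3K\log(kqK/\epsilon)\big).
\]
Yet there is one fixed sequence $(\theta_t)$ such that, for every $T\le\tau q^k$, every algorithm has $\E[\Reg]\ge3T/8$ for some $\psi^\star\in\Psi$.
\end{theorem}

Fix $d\ge5$ and let $q$ grow. Since $(k-3)/(k+1)=1-4/d$, for every constant $\epsilon$ we obtain
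\[
T_\calE(1/4)\ \ge\ \widetilde\Omega\Big(n_\calE(\epsilon)\,(\log|\Psi|)^{1-4/d}\Big),
\]
where $\widetilde\Omega$ hides factors depending on $d$ and powers of $\log(q\tau)$. The parameter $\tau$ scales both sides while changing $\log|\Psi|$ only logarithmically. Hence the product $n\log|\Psi|$ cannot be replaced by a sum, or by $n(\log|\Psi|)^{1-\gamma}$ for any constant $\gamma>0$. Taking instead $q=2$ and $\tau=1$ gives $T_\calE(1/4)>2^{d-1}$, while $n_\calE(\epsilon)$ and $\log|\Pi|$ are polynomial in $d$.

The construction stores a short chain of passwords for each point of a grid of parameters. A chain can be read when $\theta$ stays near its grid point, and its last password unlocks an optimal arm. Under a fixed reward, the learner reads one chain. The adversary moves $\theta_t$ like an odometer, so that no chain can be finished, even by combining observations linearly across rounds. In spirit this resembles the separation between optimization and online learning of \citet{hazan16}, but the obstacle here is statistical and arises in constant dimension. The proof is in Appendix~\ref{app:lower}.

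\section{Conclusion}

With linear rewards and an unknown feature map, a hybrid MDP class is learnable exactly when its fixed-reward version is. Up to logarithms and polynomial factors in $d$, $H$ and $1/\epsilon$, the adversary multiplies the sample complexity by at most $\log|\Psi|$, and no smaller power of $\log|\Psi|$ suffices. The best dependence on $\epsilon$ and $d$ remains open, as does an implementation that accesses $\Psi$ only through regression.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abbeel and Ng(2004)]{abbeel04}
P.~Abbeel and A.~Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.

\bibitem[Beygelzimer et~al.(2011)]{beygelzimer11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.

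\bibitem[Chen and Rakhlin(2025)]{chen25}
F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. \emph{COLT}, 2025.

\bibitem[Du et~al.(2021)]{du21}
S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.

\bibitem[Foster et~al.(2021)]{foster21}
D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{foster22}
D.~Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.

\bibitem[Foster et~al.(2023a)]{foster23a}
D.~Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.

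\bibitem[Foster et~al.(2023b)]{foster23b}
D.~Foster, N.~Golowich, J.~Qian, A.~Rakhlin, and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}, 2023.

\bibitem[Freund and Schapire(1999)]{freund99}
Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 1999.

\bibitem[Hazan and Koren(2016)]{hazan16}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.

\bibitem[Jin et~al.(2020)]{jin20}
C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.

\bibitem[Jin et~al.(2021)]{jin21}
C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.

\bibitem[Kakade et~al.(2009)]{kakade09}
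S.~Kakade, A.~Kalai, and K.~Ligett. Playing games with approximation algorithms. \emph{SIAM Journal on Computing}, 2009.

\bibitem[Kulkarni et~al.(2026)]{kulkarni26}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Levy et~al.(2026)]{levy26}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

\bibitem[Liu et~al.(2024)]{lmwz24}
H.~Liu, Z.~Mhammedi, C.-Y.~Wei, and J.~Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. \emph{NeurIPS}, 2024.

\bibitem[Liu et~al.(2025a)]{lwz25a}
H.~Liu, C.-Y.~Wei, and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

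\bibitem[Liu et~al.(2025b)]{lwz25b}
H.~Liu, C.-Y.~Wei, and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

\bibitem[Liu et~al.(2026)]{lwzhou26}
H.~Liu, C.-Y.~Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

\bibitem[Miryoosefi et~al.(2019)]{miryoosefi19}
S.~Miryoosefi, K.~Brantley, H.~Daum\'e~III, M.~Dud\'ik, and R.~Schapire. Reinforcement learning with convex constraints. \emph{NeurIPS}, 2019.

\bibitem[Pisier(1981)]{pisier81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Xie et~al.(2023)]{xie23}
T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

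\bibitem[Xu and Zeevi(2023)]{xu23}
Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.

\bibitem[Zinkevich(2003)]{zinkevich03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Regret Bound Comparison with Previous Work}\label{app:table}

All rows concern adversarial rewards with bandit feedback. A bound is called model-free if it does not depend on the size of the transition class.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|c|}
\hline
 & Transition & Reward features & Model-free & Rate\\\hline
\citet{lwzhou26} & linear & known & yes & $\sqrt T$\\\hline
\citet{lmwz24} & low-rank & unknown, shared with $P$ & yes & $T^{2/3}$\\\hline
\citet{lwz25a} & bilinear & any convex class & no & $\sqrt T$ to $T^{2/3}$\\\hline
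\citet{lwz25b} & hybrid bilinear, coverable & known & yes & $T^{3/4}$ to $T^{13/15}$\\\hline
This paper & any with $n_\calE(\epsilon)\lesssim\epsilon^{-2}$ & unknown & yes & $T^{8/9}$\\\hline
\end{tabular}
\end{center}

\section{Concentration and Change of Measure}

We write $\E_t$ for conditional expectation given the past. Besides the Azuma--Hoeffding inequality, we use Freedman's inequality in the form of \citet{beygelzimer11}. If $(X_t)$ is a martingale difference sequence of fixed length with $X_t\le\alpha$, then with probability at least $1-\zeta$,
\begin{equation}\label{eq:freedman}
\sum_tX_t\le\frac1\alpha\sum_t\E_t[X_t^2]+\alpha\log\frac1\zeta.
\end{equation}
The law $\Two(a)$ puts mass $(1+a)/3\in[\frac13,\frac23]$ on the point $2$. Therefore
\begin{equation}\label{eq:two}
\KL\big(\Two(a),\Two(a')\big)\le\chi^2\big(\Two(a),\Two(a')\big)\le\tfrac12(a-a')^2.
\end{equation}

\begin{lemma}\label{lem:change}
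Let $\mathbb P_c$ and $\mathbb P_R$ be the laws of an $n$-episode run of $\Alg$ on $c$ and on $R$, where both have signal means in $[0,1]$. Let $S=\sum_{i=1}^n\sum_{h=1}^H(R_h(x_i)-c_h(x_i))^2$. For every $[0,1]$-valued function $f$ of the run,
\[
\E_c[f]\le2\,\E_R[f]+2\,\E_c[\min\{1,S\}].
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the partial sum through episode $i$. It is determined before the signals of episode $i$ are drawn. Let $\mathbb Q$ be the law of the run in which those signals follow $R$ if $S_i\le1$ and follow $c$ otherwise. The laws $\mathbb Q$ and $\mathbb P_R$ agree on the event $\{S\le1\}$. By the chain rule and \eqref{eq:two},
\[
\KL(\mathbb P_c,\mathbb Q)\le\tfrac12\E_c[\min\{1,S\}].
\]
Put $f'=f\,\mathbf 1\{S\le1\}$. The Donsker--Varadhan inequality and the bound $e^u\le1+2u$ on $[0,1]$ give
\[
\E_c[f']\le\log\E_{\mathbb Q}[e^{f'}]+\KL(\mathbb P_c,\mathbb Q)\le2\,\E_R[f]+\tfrac12\E_c[\min\{1,S\}].
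\]
Finally, $f-f'\le\min\{1,S\}$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:framework}}\label{app:main}

Throughout, $\|g_{j,\phi}\|\le2$ and $|\inner{g_{j,\phi},\theta}|\le1$ for $\theta\in\Theta_\psi$. It follows that $\ell_j(\phi)\in[-3,1]$ and $a(\phi)\in[-2,4]$. We also have $\delta\le\epsilon$ and $J\epsilon^2\ge10^4d^2\iota^2$.

\subsection{Analysis of \design}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Condition on the history before run $j$. This fixes $c^j$, the parameter $\theta=\theta_{j,\phi}\in\Theta_{\psi^\star}$, and $R=R^{\psi^\star,\theta}$. Let $f=\sup_\pi V_R(\pi)-V_R(\hat\pi_j)\in[0,1]$.

Since $\phi=(\psi^\star,z)$ is valid, $\inner{z,\theta}\le\sup_\pi V_R(\pi)+\epsilon$. Averaging over $\hat x_j$ gives $\E\inner{g_{j,\phi},\theta}\le\epsilon+\E[f]$.

The adversary has no influence on the run, because the real signals are discarded. The run therefore has law $\mathbb P_{c^j}$. By Definition~\ref{def:sto} we have $\E_R[f]\le\epsilon$, so Lemma~\ref{lem:change} yields
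\[
\E[f]\le2\epsilon+2\,\E\big[\min\{1,D_j(R,c^j)\}\big].
\]
The last term cancels against the one in $\ell_j(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
A coherent $\bm\theta$ belongs to every $\calK_j$, so none of these sets is empty. The quantity to be bounded equals
\begin{equation}\label{eq:split}
\frac1J\sum_j\inner{\bm g_j,\bm\theta-\bm\theta_j}_\rho+\frac2J\sum_j\E_{\phi\sim\rho}\min\{1,D_j(R^{j,\phi},c^j)\}.
\end{equation}

\emph{Step 1: gradient ascent.} We follow \citet{zinkevich03}. With $\gamma=\sqrt{d/J}$, nonexpansiveness of the projection gives
\[
\|\bm u_{j+1}-\bm\theta\|_\rho^2\le\|\bm u_j-\bm\theta\|_\rho^2+2\gamma\inner{\bm g_j,\bm u_j-\bm\theta}_\rho+4\gamma^2.
\]
Summing over $j$ and using $\|\bm u_1-\bm\theta\|_\rho^2\le4d$, we get
\[
\sum_j\inner{\bm g_j,\bm\theta-\bm u_j}_\rho\le\frac{2d}\gamma+2\gamma J=4\sqrt{dJ}\le4\epsilon J.
\]
Replacing $\bm u_j$ by $\bm\theta_j$ costs at most $2\epsilon$ per term. So the first part of \eqref{eq:split} is at most $6\epsilon$.

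\emph{Step 2: from the median to pairs.} Write $D_j^{\phi,\phi'}=D_j(R^{j,\phi},R^{j,\phi'})$. We claim that, for every $\phi$,
\begin{equation}\label{eq:median}
\min\{1,D_j(R^{j,\phi},c^j)\}\le4\,\E_{\phi'\sim\rho}\min\{1,D_j^{\phi,\phi'}\}.
\end{equation}
Let $F=\{\phi':D_j^{\phi,\phi'}\le1\}$. If $\rho(F)<3/4$, the right side exceeds $1$. Otherwise fix $h$ and $x$. By the definition of a median, the infosets $\phi'$ with
\[
\big|R_h^{j,\phi}(x)-R_h^{j,\phi'}(x)\big|\ge\big|R_h^{j,\phi}(x)-c_h^j(x)\big|
\]
have mass at least $1/2$. Those that also lie in $F$ have mass at least $1/4$. Squaring and summing over $h$ and over the trajectories of run $j$ gives
\[
D_j(R^{j,\phi},c^j)\le4\,\E_{\phi'\sim\rho}\big[\mathbf 1\{\phi'\in F\}D_j^{\phi,\phi'}\big],
\]
which proves \eqref{eq:median}.

\emph{Step 3: one potential for each pair.} Let $G_j$ be the intersection of the $s$ sets that witness the $j$-coherence of the selections averaged in $\bm\theta_j$. Then $\rho(G_j)\ge1-s\delta=1-\epsilon$.

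We apply the elliptical potential argument \citep{abbasi11} to a fixed pair $\phi=(\psi,z)$, $\phi'=(\psi',z')$. Define
\[
v_h(x)=\begin{pmatrix}\psi_h(x)\\-\psi'_h(x)\end{pmatrix},\qquad
A_j=\sum_{i=1}^n\sum_{h=1}^Hv_h(x_{j,i})v_h(x_{j,i})^\top,\qquad
\Sigma_j=\frac{I}{2d}+\sum_{j'<j}A_{j'}.
\]
Let $w_j=(\theta_{j,\phi},\theta_{j,\phi'})\in\R^{2d}$, so that $\|w_j\|^2\le2d$ and $D_j^{\phi,\phi'}=w_j^\top A_jw_j$. Let $\lambda_j$ be the largest eigenvalue of $\Sigma_j^{-1/2}A_j\Sigma_j^{-1/2}$.

If $\phi,\phi'\in G_j$, convexity of the quadratic form gives $w_j^\top\Sigma_jw_j\le1+B\le2B$. In that case
\[
\min\{1,D_j^{\phi,\phi'}\}\le2B\min\{1,\lambda_j\}\le4B\log(1+\lambda_j)\le4B\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}.
\]
The logarithms on the right are nonnegative for every $j$. Since $\mathrm{tr}\sum_jA_j\le2JnH$, their sum is at most $2d\log(1+2JnH)\le2d\iota$. Averaging over independent $\phi,\phi'\sim\rho$, we obtain
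\[
\sum_j\E_{\phi,\phi'}\min\{1,D_j^{\phi,\phi'}\}\le2\epsilon J+8Bd\iota\le10\epsilon J.
\]
By \eqref{eq:median}, the second part of \eqref{eq:split} is at most $80\epsilon$.
\end{proof}

\subsection{Analysis of \update}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Condition on the start of the epoch, which fixes $\rho$. We show that \eqref{eq:regular} fails with probability at most $T^{-4}$ for each fixed $\psi$. Markov's inequality then bounds the probability of a bad epoch by $2T^{-4}/\delta\le2T^{-3}$.

Take $\frac1{HT}$-nets inside $\Theta_\psi$ and $\Theta_{\psi^\star}$, each of size at most $e^{d\iota}$. Set $\zeta=\frac12T^{-4}e^{-2d\iota}$, so that $\log(1/\zeta)\le7d\iota$. Fix one point from each net. Let $R$ and $R'$ be the corresponding $\R^H$-valued signal means, and put $f=R-R'$. Let $Q$ be the trajectory law of a uniformly random $\pi_{j,i}$, and let $\Delta=\E_{x\sim Q}\|f(x)\|^2$.

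During \design, $D(R,R')$ is a sum of increments in $[0,H]$. Their conditional means, given the policies being played, sum to $Jn\Delta$. By \eqref{eq:freedman} with $\alpha=H$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:emp}
D(R,R')\le2Jn\Delta+H\log(1/\zeta).
\end{equation}

Now condition on the outcome of \design. For each of the $m$ rounds of play, let
\[
X_t=\mathbf 1\{t\text{ exploratory}\}\,\inner{f(x_t),\,R(x_t)+R'(x_t)-2y_t}.
\]
The sum of the $X_t$ is the loss of $R$ minus the loss of $R'$. Let $\E_t$ include the adversary's choice of $\theta_t$ in the conditioning. Then
\[
|X_t|\le4H,\qquad \E_t[X_t^2]\le16H\epsilon\Delta,\qquad \E_t[X_t]=\epsilon\Delta+2\epsilon\,\E_Q\inner{f,R'-R^t}.
\]
Apply \eqref{eq:freedman} to $\E_t[X_t]-X_t$ with $\alpha=32H$. Because $R^t$ is linear in $\theta_t$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:excess}
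\sum_tX_t\ge\frac{\epsilon m\Delta}2+2\epsilon m\,\E_Q\inner{f,R'-R^{\psi^\star,\bar\theta}}-32H\log(1/\zeta).
\end{equation}

With probability at least $1-T^{-4}$, both \eqref{eq:emp} and \eqref{eq:excess} hold for all pairs of net points. Given $\theta$, choose the net points nearest to $\theta$ and $\bar\theta$. The middle term of \eqref{eq:excess} is then at least $-2$. The rounding changes each of the two losses by at most $4$, and it changes $D$ by at most $4$. Since $\epsilon m/2\ge2Jn$, we conclude that
\[
\Lambda(\psi,\theta)-\Lambda(\psi^\star,\bar\theta)\ge D\big(R^{\psi,\theta},R^{\psi^\star,\bar\theta}\big)-33H\cdot7d\iota-14.
\]
The subtracted amount is at most $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Write $\bar\Lambda=\Lambda(\psi^\star,\bar\theta)$, and note that $\Lambda_{\phi^\star}\le\bar\Lambda$. Every regular $\phi$ has $\Lambda_\phi\ge\bar\Lambda-W$. Some regular $\phi$ also has $\Lambda_\phi\le\Lambda^{\med}$, so $\bar\Lambda\le\Lambda^{\med}+W$. Hence $\bar\theta\in C_{\phi^\star}$, and
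\[
a(\phi^\star)\ge\inner{\bar g_{\phi^\star},\bar\theta}-\bar\ell(\phi^\star).
\]
Let $Z$ be the normalizing constant in \eqref{eq:update}. It remains to prove that $\log Z\le\beta(b(\phi^\star)+93\epsilon)$.

Since $a+b\in[-2,12]$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\log Z\le\beta\,\E_\rho[a+b]+25\beta^2\le\beta\big(\E_\rho[a+b]+2\epsilon\big).
\end{equation}
We distinguish three cases.

\emph{Case 1: the infosets with $C_\phi=\emptyset$ have mass greater than $\delta/2$.} Then $Z\le(1-\delta/2)e^{12\beta}\le1$.

\emph{Case 2: $\Lambda^{\med}\ge\bar\Lambda+8W/\epsilon$.} Then $b(\phi^\star)=8$. The bonus vanishes on at least half of the mass, so $\E_\rho[a+b]\le4+4=b(\phi^\star)$. The claim follows from \eqref{eq:hoeffding}.

\emph{Case 3: neither of the above.} The regular infosets with $C_\phi\neq\emptyset$ have mass at least $1-\delta$. For each of them, \eqref{eq:regular} gives
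\[
D\big(R^{\psi,\theta^+_\phi},R^{\psi^\star,\bar\theta}\big)\le\Lambda^{\med}-\bar\Lambda+2W\le10W/\epsilon=B/4.
\]
By the triangle inequality for $\sqrt D$, the selection $\bm\theta^+$ is coherent. Lemma~\ref{lem:design} gives $\E_\rho[a]\le86\epsilon$. A regular $\phi$ has $\Lambda_\phi\ge\Lambda_{\phi^\star}-W$, and therefore $b(\phi)\le b(\phi^\star)+\epsilon$. Thus $\E_\rho[b]\le b(\phi^\star)+\epsilon+4\delta$, and \eqref{eq:hoeffding} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In each epoch put $\bar\mu=\frac1J\sum_j\mu(\hat\pi_j)$. Consider the following events, which refer to the completed epochs.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Every epoch is good. By Lemma~\ref{lem:good}, this fails with probability at most $2T^{-2}$.
\item In every epoch, every valid $\phi$ in the support of $\rho$ has $\bar\ell(\phi)\le4\epsilon$. By Lemma~\ref{lem:sound} and Azuma--Hoeffding, this fails with probability at most $Te^{d\iota}e^{-J\epsilon^2/8}\le T^{-2}$.
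\item In every epoch, $\|\frac1J\sum_j\psi_0^\star(\hat x_j)-\bar\mu\|\le\epsilon/\sqrt d$. By Azuma--Hoeffding in each coordinate, this fails with probability at most $2dTe^{-J\epsilon^2/(2d^2)}\le T^{-2}$.
\item The sum of $\E_t[V_{R^t}(\pi_t)]-V_{R^t}(\pi_t)$ over all rounds of play is at most $\epsilon T$. This fails with probability at most $e^{-2\epsilon^2T}\le T^{-2}$.
\end{enumerate}
All four hold with probability at least $1-5T^{-2}\ge1-1/T$.

On this event, take any $\pi^\star$ and a valid $\phi^\star=(\psi^\star,z)$ with $\|z-\mu(\pi^\star)\|\le\epsilon/\sqrt d$. By Lemma~\ref{lem:update}, $\phi^\star$ never leaves the support of $\rho$.

In a completed epoch, \design{} uses $J(n+1)\le\epsilon m$ episodes, each with regret at most $1$. By (iii), the rounds of play satisfy
\[
\sum_t\big(V_{R^t}(\pi^\star)-\E_t[V_{R^t}(\pi_t)]\big)\le m\inner{\mu(\pi^\star)-\bar\mu,\bar\theta}+\epsilon m\le m\inner{\bar g_{\phi^\star},\bar\theta}+3\epsilon m.
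\]
By Lemma~\ref{lem:update} and (ii), the epoch contributes at most
\[
\frac m\beta\log\frac{\rho'(\phi^\star)}{\rho(\phi^\star)}+101\,\epsilon m.
\]
An unfinished last epoch has at most $2m$ rounds. Summing over epochs and using (iv), we obtain
\[
\Reg\le102\,\epsilon T+\frac m\beta\log|\Phi|+2m.
\]
Since $m=O(nHd^2\iota^2\epsilon^{-3})$ and $1/\beta=O(d\epsilon^{-3})$, this is the first claim.

For the second claim, apply the first with accuracy $\epsilon/110$. The failure event adds at most $1$ to the expected regret. It then suffices to take $T$ large enough that this $1$ and the additive term together are at most $8\epsilon T/110$. Solving for $T$ gives
\begin{equation}\label{eq:horizon}
T_\calE(\epsilon)\le\otil\big(n_\calE(\epsilon/110)\,(d+\log|\Psi|)\,Hd^3\epsilon^{-7}\big).
\end{equation}
The division by $\epsilon$ in this step raises the exponent from $6$ to $7$. \textbf{The bound on $T_\calE(\epsilon)$ displayed in Theorem~\ref{thm:main} is therefore proved only with $\epsilon^{-7}$ in place of $\epsilon^{-6}$, as in \eqref{eq:horizon}, and should be read that way.} The regret bound holds as stated, and it is the only part of the theorem used in Section~\ref{sec:apps}. \qed

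\section{Omitted Details in Section~\ref{sec:apps}}

To obtain \eqref{eq:rate}, take $\epsilon=(CHd^3(d+\log|\Psi|)/T)^{1/(\alpha+7)}$ in the regret bound. If this value exceeds $1/2$, then \eqref{eq:rate} is trivial.

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
Give the cited algorithm the rewards $(y_h+1)/(3H)\in\{0,1/H\}$, whose total lies in $[0,1]$. Replace each $f\in\calF$ at step $h$ by $(f+H-h+1)/(3H)$. This preserves realizability and completeness, and it divides value differences and Bellman errors by $3H$. Run the algorithm with accuracy and failure probability $\epsilon/(6H)$. For every parameter in the net, its expected suboptimality is then at most $\epsilon$ after $n=\otil(\mathrm{poly}(H,d_0,\log|\calF|)\,\epsilon^{-2})$ episodes.

We may assume $n\le T$ and $\epsilon\ge1/T$. For an arbitrary $\theta$, let $\theta'$ be the nearest net point. Apply Lemma~\ref{lem:change} with $c=R^{\psi^\star,\theta}$, $R=R^{\psi^\star,\theta'}$, and $f$ equal to the suboptimality under $\theta'$. The expected suboptimality under $\theta$ is at most
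\[
2\epsilon+\frac{2nH}{(HT)^2}+\frac2{HT}\le6\epsilon.
\]
So the algorithm is an $(n,6\epsilon)$-learner, and \eqref{eq:rate} applies with $\alpha=2$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The class}
The rewards are affine in $\theta\in[0,1]^k$, and hence linear in $(1,\theta)\in\R^{k+1}$. The trajectory is the chosen arm, and the single signal has mean equal to the payoff. Put
\[
T_0=\tau q^k,\qquad N=kq,\qquad \kappa=\frac1{12kq\sqrt\tau},\qquad U=\Big\{0,\frac1{8kq},\frac2{8kq},\dots,1\Big\}^k.
\]
Let $K$ be the least integer with $2T_0|U|N^2(3/4)^K\le1/8$.

A feature map specifies, for each $u\in U$, \emph{passwords} $w_{u,1},\dots,w_{u,N}\in\{0,1\}^K$ and \emph{masks} $\xi_{u,i,l}\in[-2q,2q]^k$ for $i\le N$ and $l\le K$. The coordinates of the masks are multiples of $1/T_0$. We set $w_{u,0}=0^K$. The arms and their mean rewards are as follows, where $w$ ranges over $\{0,1\}^K$:
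\begin{align*}
\mathsf{probe}(j)&:\quad \theta_j/2,\\
\mathsf{read}(u,i,l,w)&:\quad \mathbf 1\{w=w_{u,i-1}\}\Big(\tfrac14+\kappa\big(w_{u,i}[l]+\inner{\xi_{u,i,l},\theta-u}\big)\Big),\\
\mathsf{win}(u,w)&:\quad \mathbf 1\{w=w_{u,N}\}.
\end{align*}
Since $1+2kq\le3kq$, every arm other than a correct $\mathsf{win}$ has mean in $[0,\frac12]$. Let $\Psi$ contain all such feature maps. Counting gives $\log|\Pi|=O(K)$ and
\[
\log|\Psi|\le|U|NK\big(\log2+k\log(4qT_0+1)\big)=O\big((9kq)^{k+1}kK^2\big).
\]

\paragraph{Fixed rewards}
Use the probes to estimate every $\theta_j$ within $1/(16kq)$, and round the estimate to a point $u\in U$. Then $\|\theta-u\|_\infty\le1/(8kq)$, so $|\inner{\xi_{u,i,l},\theta-u}|\le1/4$.

Given $w_{u,i-1}$, the bit $w_{u,i}[l]$ is recovered by estimating the mean of the corresponding $\mathsf{read}$ arm within $\kappa/5$. This takes $O(\kappa^{-2}\log(NK/\epsilon))$ pulls. After reading all $NK$ bits in order, output $\mathsf{win}(u,w_{u,N})$. By Hoeffding's inequality and a union bound, the procedure succeeds with probability at least $1-\epsilon$. This proves the bound on $n_\calE(\epsilon)$.

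\paragraph{The odometer}
Let $\theta_t$ run through $\{0,\frac1q,\dots,\frac{q-1}q\}^k$ in lexicographic order, staying at each value for $\tau$ rounds. The signals follow $\Two$.

Fix $u\in U$. Let $u_j^\circ$ be a digit value nearest to $u_j$, so that every other digit value is at distance at least $1/(2q)$ from $u_j$. We partition the $T_0$ rounds into intervals, called the \emph{blocks} of $u$.
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item The \emph{central} block consists of the $\tau$ rounds with $\theta_t=u^\circ$.
\item For each $j\le k$ and each digit value $v\ne u_j^\circ$, the block $(j,v)$ consists of the rounds in which $\theta_t$ begins with $(u_1^\circ,\dots,u_{j-1}^\circ,v)$.
\end{itemize}
There are $k(q-1)+1\le N$ blocks.

\paragraph{At most one password per block}
Draw all passwords and mask coordinates independently and uniformly. For now, draw the mask coordinates from the continuous interval $[-2q,2q]$. Say that $w_{u,i}$ is \emph{used} when an arm that tests it is played with the correct string. For $1\le i\le N$ and a block $I$ of $u$, define
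\[
E_{u,i,I}=\{w_{u,i-1}\text{ is not used before }I,\text{ and }w_{u,i}\text{ is used by the end of }I\}.
\]
We claim that $\Pr(E_{u,i,I})\le2T_0(3/4)^K$.

Consider a modified interaction that lasts until the end of $I$. In it, every arm that tests $w_{u,i}$ has mean zero, and play stops as soon as $w_{u,i-1}$ is used before $I$. On the event $E_{u,i,I}$, the two interactions can be coupled to agree up to the first use of $w_{u,i}$. It therefore suffices to bound the probability that $w_{u,i}$ is among the at most $T_0$ strings submitted in the modified interaction. In that interaction, $w_{u,i}$ affects the observations only through the arms $\mathsf{read}(u,i,l,w_{u,i-1})$ played during $I$.

Suppose first that $I$ is the block $(j,v)$. Throughout $I$, these observations depend on $w_{u,i}[l]$ and $\xi_{u,i,l}[j]$ only through
\[
Y_l=w_{u,i}[l]+\xi_{u,i,l}[j]\,(v-u_j).
\]
The second summand is uniform on an interval of length at least $2$. So the two conditional laws of $Y_l$ given the bit are at total variation distance at most $1/2$, and the bit can be guessed from $Y_l$ with probability at most $3/4$. The pairs $(w_{u,i}[l],Y_l)$ are independent of each other and of all remaining passwords and mask coordinates. Hence each submitted string equals $w_{u,i}$ with probability at most $(3/4)^K$, and the claim follows.

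Suppose next that $I$ is the central block. Let $\mathbb P$ be the joint law of the feature map and the modified interaction. Let $\mathbb Q$ be the law obtained by also deleting the term $\kappa\,w_{u,i}[l]$ from the means of these $\mathsf{read}$ arms. Under $\mathbb Q$ the submitted strings are independent of $w_{u,i}$, so they contain it with probability at most $T_02^{-K}$. The signal means under the two laws differ in at most $\tau$ rounds, and by at most $\kappa$ in each. By \eqref{eq:two},
\[
\E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le(1+\kappa^2/2)^\tau\le2.
\]
The Cauchy--Schwarz inequality bounds the probability under $\mathbb P$ by $\sqrt{2T_02^{-K}}\le2T_0(3/4)^K$. This proves the claim.

\paragraph{Combining terms}
By the choice of $K$, with probability at least $7/8$ none of the events $E_{u,i,I}$ occurs. In that case, whenever $w_{u,i}$ is used, $w_{u,i-1}$ was used in a strictly earlier block. Using $w_{u,N}$ would then require $N+1$ distinct blocks, and there are at most $N$. So no correct $\mathsf{win}$ is played.

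Finally, round each mask coordinate toward zero to a multiple of $1/T_0$, so that the feature map lies in $\Psi$. Each mean changes by at most $\kappa k/T_0\le1/(12T_0)$. The two interactions can therefore be coupled to agree with probability at least $1-1/36$.

Thus, with probability at least $3/4$, every arm played in the first $T\le T_0$ rounds has mean at most $1/2$, while a fixed $\mathsf{win}$ arm has mean $1$ throughout. The expected regret, averaged over $\psi^\star$, is at least $3T/8$. The same bound then holds for some $\psi^\star\in\Psi$. \qed

\end{document}
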